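# Concordance signatures of copulas with a support of prescribed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** McNeil, Nešlehová and Smith showed that the concordance signatures of $d$-variate distributions with continuous margins form a simplex, and that each is attained by a copula living on the diagonals of the unit cube. We determine all attainable pairs formed by a signature and the Hausdorff dimension of the support of the copula. For a given signature, the dimensions fill an interval $[1,r]$, where $r$ is an integer that can be read off from the extremal weights. For a given attainable Kendall's tau matrix, $r$ is the largest rank of an integer matrix in the smallest face of the cut polytope that contains it. We also find, up to an additive constant depending on $d$, the least mutual information needed to come within $\varepsilon$ of the set of signatures that force dimension at most $r<d$.

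## 1. How rich can the scenarios be?

Suppose that a risk analyst has fixed some rank correlations, and perhaps some higher-order concordance probabilities, and wants to simulate from a model that reproduces them. The main theorem of McNeil et al. (2022), presented in Nešlehová (2020), says when such a model exists. It also supplies one, a mixture of extremal copulas. Every scenario drawn from this mixture lies on a diagonal of the unit cube. The analyst will want to know how much of this degeneracy is imposed by the prescribed numbers.

To make this precise, let $d\ge2$ and $\mathcal D=\{1,\dots,d\}$. Margins are continuous throughout, so only the copula $C$ matters. Let $\boldsymbol U,\boldsymbol U^*$ be independent with distribution $C$. The *concordance signature* of $C$ consists of $\kappa_\emptyset=1$ and
$$\kappa_I=2\Pr(\boldsymbol U_I<\boldsymbol U_I^*),\qquad \emptyset\ne I\subseteq\mathcal D .$$
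By the *dimension* of $C$ we mean the Hausdorff dimension of its support. It equals $1$ for an extremal mixture and $d$ for a copula with a density. We ask three questions.

1. Which pairs of a signature and a dimension are attainable?
2. Which dimensions are attainable if only the Kendall's tau matrix is prescribed?
3. How concentrated must a density be if its signature is close to one that forces a low dimension?

Theorems 1 and 3 answer the first two questions completely. Theorem 4 answers the third with an inequality whose coefficient is optimal.

Attainability without regard to dimension has been studied by Hofert and Koike (2019) and McNeil et al. (2022). More recently, Hansen (2026) has examined the volume of the set of Kendall's tau matrices, and Wang and Zhang (2026) the compatibility problem for Spearman's rho. Copulas of fractional dimension, with no constraint on the signature, were constructed by Fredricks et al. (2005); see also Dietrich et al. (2026).

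The closest earlier upper bound that we know concerns antichains. A subset of $[0,1]^d$ whose differences miss one open orthant has dimension at most $d-1$ (Engel et al., 2020). Here we need the exact bound when an arbitrary family of orthants is missed. We obtain it by combining the counting method of Marcus and Tardos (2004) and Klazar and Marcus (2007) with a Ramsey theorem of Fishburn and Graham (1993).

## 2. Sign laws and sign cubes

Write $[N]=\{1,\dots,N\}$ and $\mathcal S=\{-1,1\}^d$. Let $\mathcal W$ be the simplex of probability distributions $w$ on $\mathcal S$ with $w(\boldsymbol s)=w(-\boldsymbol s)$. The *sign law* of a copula $C$ is the distribution $w_C\in\mathcal W$ of $\operatorname{sign}(\boldsymbol U-\boldsymbol U^*)$. The signature of $C$ is $\boldsymbol\kappa(w_C)$, where
$$\kappa_I(w)=w\{\boldsymbol s:\ \boldsymbol s\text{ is constant on }I\}.$$
For nonempty $I$ we have $\kappa_I(w)=2w\{\boldsymbol s:\boldsymbol s_I=\mathbf 1\}$. Hence $\boldsymbol\kappa(w)$ determines $w$ by inclusion–exclusion.

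In this notation, the theorem of McNeil et al. (2022) says that every $w\in\mathcal W$ is the sign law of a copula. One such copula is the extremal mixture that spreads mass $2w(\boldsymbol s)$ uniformly on the diagonal with direction $\pm\boldsymbol s$.

**Definition.** An *$r$-cube* is a set of the form
$$Q=\big\{(\sigma_1\eta_{b(1)},\dots,\sigma_d\eta_{b(d)}):\ \boldsymbol\eta\in\{-1,1\}^r\big\},\tag{1}$$
where $\boldsymbol\sigma\in\mathcal S$ and $b:\mathcal D\to[r]$ is onto. The *cube rank* $r(w)$ is the largest $r$ such that $w$ is positive at every point of some $r$-cube.

In words, we split the coordinates into $r$ blocks and flip the signs of whole blocks in all possible ways. The $1$-cubes are the pairs $\{\pm\boldsymbol s\}$, and the only $d$-cube is $\mathcal S$. Merging blocks shows that an $r$-cube contains an $m$-cube for each $m\in[r]$.

**Example 1.** Let $d\ge4$ be even and let $w$ be uniform on $\{\boldsymbol s:s_1\cdots s_d=1\}$. Any $d-1$ of the signs are independent. The signature therefore agrees with that of the independence copula in all entries but one: $\kappa_{\mathcal D}$ is $2^{2-d}$ instead of $2^{1-d}$. Flipping a block preserves the product of the signs exactly when the block has even size, so $r(w)=d/2$.

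## 3. Signatures and dimensions together

Partition $[0,1]$ into $N$ consecutive intervals of length $1/N$. We call their $d$-fold products *$N$-cells*.

A probability measure $\mu$ is (Ahlfors) *$t$-regular* if there are constants $c,c'>0$ such that $c\rho^t\le\mu(B)\le c'\rho^t$ for every ball $B$ of radius $\rho\in(0,1]$ centred in its support. The support then has Hausdorff dimension $t$, and every Borel set of smaller dimension has probability zero (Mattila, 1995).

**Theorem 1 (Attainable signatures and dimensions).** *A $d$-variate copula with concordance signature $\boldsymbol\kappa$ and dimension $t$ exists if and only if*
$$\boldsymbol\kappa=\boldsymbol\kappa(w)\ \text{ for some }w\in\mathcal W\qquad\text{and}\qquad 1\le t\le r(w).$$
*More precisely, the following hold for every $w\in\mathcal W$.*

*(a) For every $N$, a copula with sign law $w$ gives positive mass to at most $KN^{r(w)}$ of the $N$-cells. The constant $K$ depends only on $d$.*

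*(b) For every $t\in[1,r(w)]$, there are $t$-regular copulas with sign law $w$. They are dense, in the uniform distance, among all copulas with sign law $w$. If $t$ is an integer, they can be chosen as finite mixtures of uniform distributions on $t$-dimensional boxes.*

The case $t=1$ gives the attainable set of McNeil et al. (2022). The case $t=d$ shows that a signature is attained by a copula with bounded density when all its extremal weights are positive, and only by singular copulas otherwise.

In Example 1, changing one entry of the independence signature lowers the largest possible dimension from $d$ to $d/2$. The antichain bound gives only $d-1$ there. So do bounds of Sauer type (Haussler and Long, 1995), which use only the sets of coordinates on which all sign patterns occur.

The equivalence in Theorem 1 follows from (a) and (b). Indeed, the support of a copula projects onto $[0,1]$, so its dimension is at least $1$. It is also covered by the closures of the cells of positive mass, so by (a) its dimension is at most $r(w)$. We prove (a) in Section 4 and (b) in Section 5.

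## 4. Why the dimension cannot be larger

Call $E\subseteq\mathbb R^d$ *tie-free* if any two of its points differ in every coordinate. For such a set, let
$$\Delta(E)=\{\operatorname{sign}(\boldsymbol x-\boldsymbol y):\ \boldsymbol x,\boldsymbol y\in E,\ \boldsymbol x\ne\boldsymbol y\}\subseteq\mathcal S .$$

**Theorem 2 (Sets without a large sign cube).** *There is a constant $K=K(d)$ with the following property. If $r\in[d]$, the set $E\subseteq[0,1]^d$ is tie-free, and $\Delta(E)$ contains no $(r+1)$-cube, then $E$ meets at most $KN^r$ of the $N$-cells, for every $N$.*

Say that $E\subseteq\mathbb R^d$ has a *$k$-grid on $I\subseteq\mathcal D$* if there are intervals $L_{j,1}<\dots<L_{j,k}$ for each $j\in I$ such that, for every $\boldsymbol a\in[k]^I$, some $\boldsymbol x\in E$ satisfies
$$x_j\in L_{j,a_j}\quad\text{for all }j\in I.\tag{2}$$
Suppose that a non-decreasing map is applied to each coordinate and that the image of $E$ has a $k$-grid on $I$. Taking preimages of the intervals shows that $E$ has one too. Thus *coarsening creates no grids*.

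The first lemma finds a grid on a few coordinates in any large set. For $r=d-1$ it is the theorem of Klazar and Marcus (2007). We adapt their recursion, which goes back to Marcus and Tardos (2004).

**Lemma 1.** *Let $k\ge2$ and $0\le r\le d-1$. Let $f_r(N)$ be the largest size of a subset of $[N]^d$ that has no $k$-grid on any set of $r+1$ coordinates. Then $f_r(N)\le K_rN^r$, where $K_r$ depends only on $d$, $k$ and $r$.*

*Proof.* If $r=0$, each coordinate takes fewer than $k$ values, so $K_0=k^d$ will do. Let $r\ge1$, assume the claim for $r-1$, and fix an integer $h\ge\max(2,2K_{r-1})$.

Take $E\subseteq[hN]^d$ with no $k$-grid on any $r+1$ coordinates, and cut $[hN]^d$ into $N^d$ boxes of side $h$. Because coarsening creates no grids, at most $f_r(N)$ boxes meet $E$.

The *trace* of a box is its intersection with $E$, translated to $[h]^d$. Call a box *rich* if its trace has a $k$-grid on some set of $r$ coordinates. A box that is not rich contains at most $K_{r-1}h^{r-1}\le h^r/2$ points of $E$.

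To count the rich boxes, fix for each possible trace of a rich box one set $I$ of $r$ coordinates and one $k$-grid on $I$, with intervals inside $[1,h]$. Group the rich boxes by their trace and by their position in the coordinates of the corresponding set $I$. There are at most $2^{h^d}N^r$ groups.

Suppose that $k$ boxes of one group have distinct positions in some coordinate $j\notin I$. Then $E$ has a $k$-grid on $I\cup\{j\}$. Indeed, in the coordinates of $I$ we can use the grid intervals, which are common to these boxes, and in coordinate $j$ we can use the sides of the $k$ boxes. This contradicts the choice of $E$. Each group thus has at most $(k-1)^{d-r}\le k^d$ boxes, and
$$f_r(hN)\le\tfrac12h^rf_r(N)+h^dk^d2^{h^d}N^r .$$

The numbers $g_m=f_r(h^m)/h^{mr}$ therefore satisfy $g_{m+1}\le g_m/2+h^dk^d2^{h^d}$, so they are bounded. The claim follows because $f_r$ is non-decreasing and every interval $[N,hN]$ contains a power of $h$. ∎

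A grid on $I$ controls the signs in the coordinates of $I$ only. To produce a sign cube, we must make each of the other coordinates follow a single coordinate in $I$. We use the following result.

**Lexicographic Ramsey theorem** (Fishburn and Graham, 1993, Theorem 1; see also Bucić et al., 2023). *For all $q,n$ there is an integer $R_q(n)\ge n$ with the following property. Let $f$ be an injective real function on a product of $q$ sets of integers, each of size $R_q(n)$. Then there is a subproduct with all factors of size $n$ on which the order induced by $f$ is lexicographic, after a permutation of the coordinates and a reversal of some of them.*

Looking only at the leading coordinate, we get an index $i$ and a sign $\sigma$ such that, on the subproduct,
$$\operatorname{sign}\{f(\boldsymbol a)-f(\boldsymbol a')\}=\sigma\operatorname{sign}(a_i-a_i')\quad\text{whenever }a_i\ne a_i'.\tag{3}$$
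This property passes to smaller subproducts.

**Lemma 2.** *There is an integer $k=k(d)\ge2$ such that, if a tie-free set $E\subseteq\mathbb R^d$ has a $k$-grid on a set of $q\ge1$ coordinates, then $\Delta(E)$ contains a $q$-cube.*

*Proof.* Start from $2$ and apply the function $R_q$ a total of $d-q$ times. Let $k$ be the largest of the resulting numbers over $q\in[d]$.

Let $E$ have a $k$-grid on $I$, where $|I|=q$. For each $\boldsymbol a\in[k]^I$ choose a point $\boldsymbol x(\boldsymbol a)\in E$ satisfying (2). These points are distinct. Since $E$ is tie-free, each function $\boldsymbol a\mapsto x_j(\boldsymbol a)$ is injective.

For $j\in I$, this function satisfies (3) with $i=j$ and $\sigma=1$. Apply the Ramsey theorem in turn to the $d-q$ functions with $j\notin I$. We are left with a subproduct $\prod_{i\in I}\{a_i^-,a_i^+\}$, with $a_i^-<a_i^+$, on which every $x_j$ satisfies (3) for some index $b(j)\in I$ and some sign $\sigma_j$. The map $b:\mathcal D\to I$ is onto because it fixes $I$.

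For $\boldsymbol\eta\in\{-1,1\}^I$, let $\boldsymbol a^{\boldsymbol\eta}$ have $i$th coordinate $a_i^+$ if $\eta_i=1$ and $a_i^-$ otherwise. The points $\boldsymbol a^{\boldsymbol\eta}$ and $\boldsymbol a^{-\boldsymbol\eta}$ differ in every coordinate, so
$$\operatorname{sign}\{x_j(\boldsymbol a^{\boldsymbol\eta})-x_j(\boldsymbol a^{-\boldsymbol\eta})\}=\sigma_j\eta_{b(j)},\qquad j\in\mathcal D .$$
As $\boldsymbol\eta$ varies, these sign vectors form a $q$-cube. ∎

*Proof of Theorem 2.* The case $r=d$ is trivial. If $r<d$, Lemma 2 shows that $E$ has no $k(d)$-grid on any $r+1$ coordinates. The set of indices in $[N]^d$ of the cells that meet $E$ is a coarsening of $E$, so it has no such grid either. Lemma 1 bounds its size. ∎

*Proof of Theorem 1(a).* Let $E$ consist of the points of an infinite independent sample from the copula. Almost surely $E$ is tie-free, meets every cell of positive mass, and satisfies $\Delta(E)\subseteq\{w>0\}$. Apply Theorem 2 with $r=r(w)$. ∎

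## 5. Why every dimension up to the cube rank occurs

We use a patchwork construction of a familiar kind (see Durante et al., 2013). Take tie-free points $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, positive masses $p_1,\dots,p_n$ with sum $1$, and copulas $C_1,\dots,C_n$. On axis $j$, cut $[0,1]$ into intervals of lengths $p_1,\dots,p_n$, arranged in the same order as $x_{1j},\dots,x_{nj}$. The $d$ intervals with index $i$ span a box of side $p_i$. Put a scaled copy of $C_i$ with mass $p_i$ in that box.

The result has uniform margins. Two draws from different boxes compare in the same way as the corresponding points $\boldsymbol x_i$. If $e_{\boldsymbol s}$ denotes the uniform law on $\{\pm\boldsymbol s\}$, the sign law of the patchwork is therefore
$$\sum_ip_i^2\,w_{C_i}+2\sum_{i<l}p_ip_l\,e_{\operatorname{sign}(\boldsymbol x_i-\boldsymbol x_l)}.\tag{4}$$

*Proof of Theorem 1(b).* Let $T=\{w>0\}$. Let $C_0$ be any copula with sign law $w$, for instance the extremal mixture. We construct $t$-regular copulas with sign law $w$ arbitrarily close to $C_0$.

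*Step 1: a building block.* Put $m=\lceil t\rceil\le r(w)$ and choose an $m$-cube $Q\subseteq T$, written as in (1). Choose $\alpha\in(0,1]$ with $t=1+(m-1)\alpha$, taking $\alpha=1$ if $t$ is an integer.

Define $\boldsymbol V\in[0,1]^m$ through its binary digits, drawn independently for different positions $\ell\ge1$. If $\lfloor\alpha\ell\rfloor>\lfloor\alpha(\ell-1)\rfloor$, the $\ell$th digits of $V_1,\dots,V_m$ are independent fair bits. Otherwise they all equal one fair bit. Each $V_i$ is uniform. A closed dyadic box of side $2^{-n}$ has probability either $0$ or
$$2^{-n-(m-1)\lfloor\alpha n\rfloor}\in[2^{-tn},\,2^{m-1}2^{-tn}].$$
In the maximum norm, a closed ball centred in the support with radius in $[2^{-n},2^{1-n})$ contains one such box of positive mass and meets at most $6^m$ boxes. Hence the law of $\boldsymbol V$ is $t$-regular.

Set $U_j=V_{b(j)}$ if $\sigma_j=1$ and $U_j=1-V_{b(j)}$ otherwise. The map $\boldsymbol V\mapsto\boldsymbol U$ is an isometry for the maximum norm. So the distribution $G$ of $\boldsymbol U$ is a $t$-regular copula, and its sign law $w_G$ is carried by $Q\subseteq T$. If $t$ is an integer, $G$ is uniform on a $t$-dimensional box.

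*Step 2: an approximation.* Draw an infinite independent sample from $C_0$. Let $G_n$ be the patchwork on its first $n$ points, with all $p_i=1/n$ and all $C_i=G$. By (4) and the strong law for U-statistics, almost surely $w_{G_n}$ is carried by $T$ and tends to $w$.

By the Glivenko–Cantelli theorem for the margins, the largest distance between a sample point and a point of its box tends to zero almost surely. Hence $G_n\to C_0$ weakly, and therefore uniformly. Fix a sample with all these properties.

*Step 3: an exact correction.* Fix $\beta\in(0,1)$, and take $n$ so large that $\beta^2w_{G_n}<w$ on $T$. List the pairs in $T$ as $\pm\boldsymbol s_1,\dots,\pm\boldsymbol s_q$. For $\theta>0$, define $v_1,\dots,v_q$ by
$$w=\beta^2w_{G_n}+q\theta\,w_G+\sum_{k=1}^qv_k\,e_{\boldsymbol s_k}.\tag{5}$$
Each $v_k$ has a positive limit as $\theta\to0$. We can thus fix $\theta$ so that $v_k>0$ and $\theta\le v_k^2/4$ for all $k$.

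Put $\beta_0=\beta$ and $\beta_k=(\beta_{k-1}^2+v_k+\theta)^{1/2}$. Comparing total masses in (5) gives $\beta_q=1$. It follows that $a_k=\beta_k-\beta_{k-1}\ge v_k/2$, and so $\theta\le a_k^2$. When $a_k$ is split into $M$ nonnegative parts, the sum of their squares can take any value in $[a_k^2/M,a_k^2]$. Taking $M$ large and discarding zero parts, we split $a_k$ into finitely many positive parts whose squares sum to $\theta$.

Starting from $G^{(0)}=G_n$, define $G^{(k)}$ as a patchwork on distinct points of a line with direction $\boldsymbol s_k$. One piece is $G^{(k-1)}$, with mass $\beta_{k-1}/\beta_k$. The others are copies of $G$, whose masses are the parts of $a_k$ divided by $\beta_k$. By (4),
$$\beta_k^2\,w_{G^{(k)}}=\beta_{k-1}^2\,w_{G^{(k-1)}}+\theta\,w_G+v_k\,e_{\boldsymbol s_k}.$$
Summing over $k$ and using (5), we find that $C=G^{(q)}$ has sign law exactly $w$. It is a finite mixture of scaled and translated copies of $G$, so it is $t$-regular.

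Finally, a draw from $C$ is, with probability $\beta$, a draw from $G_n$ scaled into a box of side $\beta$ inside the unit cube. This scaling moves each coordinate by at most $1-\beta$. Hence $\sup|C-G_n|\le(d+1)(1-\beta)$. Taking $\beta$ close to $1$ and then $n$ large brings $C$ as close to $C_0$ as we wish. ∎

## 6. What a Kendall's tau matrix allows

The Kendall's tau matrix of a copula with sign law $w$ is
$$P=\sum_{\boldsymbol s\in\mathcal S}w(\boldsymbol s)\,\boldsymbol s\boldsymbol s^\top.\tag{6}$$
The attainable matrices thus form the cut polytope, the convex hull of the matrices $\boldsymbol s\boldsymbol s^\top$ (McNeil et al., 2022). For $P$ in this polytope, let $F(P)$ be the smallest face containing $P$.

**Theorem 3 (Kendall's tau matrices and dimensions).** *A copula with Kendall's tau matrix $P$ and dimension $t$ exists if and only if $P$ lies in the cut polytope and*
$$1\le t\le\max\{\operatorname{rank}R:\ R\in F(P),\ R\text{ has integer entries}\}.$$
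*The copula can then be chosen $t$-regular.*

*Proof.* Let $P$ lie in the cut polytope and put $T=\{\boldsymbol s:\boldsymbol s\boldsymbol s^\top\in F(P)\}$. Since $F(P)$ is a face, every solution $w\in\mathcal W$ of (6) is carried by $T$. Since $P$ lies in the relative interior of $F(P)$, some solution is positive on all of $T$. By Theorem 1, it remains to show that $T$ contains an $r$-cube exactly when $F(P)$ contains an integer matrix of rank $r$.

For an $r$-cube $Q$ as in (1), let $R_Q$ be the average of $\boldsymbol s\boldsymbol s^\top$ over $Q$. Its $(i,j)$ entry is $\sigma_i\sigma_j$ if $b(i)=b(j)$ and $0$ otherwise, so it is an integer matrix of rank $r$. Because $F(P)$ is a face, $R_Q\in F(P)$ if and only if $Q\subseteq T$.

It now suffices to check that every integer matrix $R$ in the cut polytope equals some $R_Q$. Write $R=\mathrm E(\boldsymbol S\boldsymbol S^\top)$ for a random sign vector $\boldsymbol S$. A nonzero entry $R_{ij}$ equals $\pm1$ and forces $S_i=R_{ij}S_j$ almost surely. Thus $R_{ij}\ne0$ defines an equivalence relation on $\mathcal D$. Take its classes as blocks. Choose a representative $i$ in each block, and put $\sigma_j=R_{ij}$ for all $j$ in that block. Then $R=R_Q$. ∎

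**Example 2 (the smallest common tau).** Suppose that all pairwise taus equal $\tau$. Then $\mathrm E(S_1+\dots+S_d)^2=d+d(d-1)\tau$. The smallest possible $\tau$ is $-1/(d-1)$ for even $d$ and $-1/d$ for odd $d$. At this value, $T=\{\boldsymbol s:|s_1+\dots+s_d|\le1\}$.

A cube lies in $T$ exactly when the absolute values of the block sums of $\boldsymbol\sigma$ add up to at most $1$. This allows at most one singleton block. Pairs with opposite signs, together with one singleton if $d$ is odd, give such a cube. The attainable dimensions therefore form the interval $[1,\lceil d/2\rceil]$.

**Example 3 (four variables).** Let $d=4$, let all pairwise concordance probabilities equal $\kappa_2$, and write $\kappa_4=\kappa_{\mathcal D}$. Nešlehová (2020) describes the attainable triangle
$$\max(2\kappa_2-1,0)\le\kappa_4\le(3\kappa_2-1)/2 .$$
Its vertices $(1,1)$, $(1/2,0)$ and $(1/3,0)$ correspond to the uniform laws on the sign vectors that split the coordinates as $4+0$, $3+1$ and $2+2$.

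Each of the last two types contains a $2$-cube. Every $3$-cube meets both of these types, and the $3$-cube $\{s_1=-s_2\}$ meets no other. Hence the largest dimension is

- $4$ in the interior of the triangle;
- $3$ on the open edge $\kappa_4=0$;
- $1$ at the vertex $(1,1)$;
- $2$ on the rest of the boundary.

**Partial signatures.** If only some entries of a signature are prescribed, the compatible sign laws form a polytope. When it is nonempty, the average $\bar w$ of its vertices has the largest support. By Theorem 1, the attainable dimensions are then $[1,r(\bar w)]$.

The vertices themselves can be far more restrictive. Suppose that exactly the Kendall's tau matrix is prescribed. The extremal weights are subject to $1+d(d-1)/2$ linear equations, so a vertex charges at most that many diagonals. An $r$-cube needs $2^{r-1}$ diagonals. Consequently, *every* copula whose signature is such a vertex has dimension at most $\log_2(d^2-d+2)$. For $d=100$, its dimension is at most $13$.

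## 7. Close to the boundary

A small perturbation can make all weights positive and raise the cube rank to $d$. Our last theorem shows that the restriction persists in a quantitative form. For $1\le r\le d-1$, let
$$\varepsilon_r(w)=\min\{w(\mathcal S\setminus T):\ T=-T\subseteq\mathcal S,\ T\text{ contains no }(r+1)\text{-cube}\}.$$
This is the total variation distance from $w$ to the sign laws of cube rank at most $r$.

Let $\mathcal I(C)=\int c\log c$ be the mutual information of a copula with density $c$, and put $\mathcal I(C)=\infty$ if there is no density. Sukeda and Sei (2023) study the minimization of this quantity over bivariate checkerboard copulas with fixed Kendall's tau.

**Theorem 4 (The information cost of approaching the boundary).** *There is a constant $K'=K'(d)$ such that the following hold for $1\le r\le d-1$.*

*(a) Every copula $C$ satisfies*
$$\mathcal I(C)\ge\frac{d-r}{r}\log\frac1{\varepsilon_r(w_C)}-K'.$$

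*(b) For every $\varepsilon\in(0,1]$, some copula with $\varepsilon_r(w_C)\le\varepsilon$ has a density bounded by $K'\varepsilon^{-(d-r)/r}$.*

*Consequently, uniformly in $\varepsilon\in(0,1]$,*
$$\inf\{\mathcal I(C):\varepsilon_r(w_C)\le\varepsilon\}=\frac{d-r}{r}\log\frac1\varepsilon+O_d(1).$$

The infimum runs over all signatures within distance $\varepsilon$; an individual signature may require more information. For $r=d-1$, the exponent $1/(d-1)$ also appears in the estimates of Brightwell (1992) for random $d$-dimensional orders.

*Proof of (a).* Let $T$ attain the minimum $\varepsilon=\varepsilon_r(w_C)$. We begin with the standard deletion argument of probabilistic combinatorics. Draw $n$ independent points from $C$. The expected number of unordered pairs whose sign vector lies outside $T$ is at most $n^2\varepsilon/2$. After one point of each such pair is deleted, Theorem 2 applies to the rest. So the full sample occupies on average at most $KN^r+n^2\varepsilon/2$ of the $N$-cells.

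A cell of mass $p\le1/n$ is occupied with probability at least $np-\binom n2p^2\ge np/2$. Hence, for all positive integers $N$ and $n$,
$$\Pr(\boldsymbol U\text{ lies in an }N\text{-cell of mass at most }1/n)\le 2KN^r/n+n\varepsilon.\tag{7}$$

We now use (7) at several scales. Let $L\ge0$ be an integer such that $N=4^L$ satisfies $\varepsilon N^r\le1$. For $0\le i\le L$, define the integers $N_i=4^{-i}N$ and $n_i=2^{-ri}N^r$. Let $\Gamma_i$ be the union of the $N_i$-cells of mass greater than $1/n_i$, and let $\Gamma_{L+1}=[0,1]^d$. Each $\Gamma_i$ consists of at most $4^{di}N^r$ of the $N$-cells. By (7),
$$\Pr(\boldsymbol U\notin\Gamma_i)\le(2K+1)2^{-ri}.$$

Let $Z$ be the $N$-cell containing $\boldsymbol U$, and let $J=\min\{i:\boldsymbol U\in\Gamma_i\}$. Then $J$ is a function of $Z$, and $\mathrm EJ\le4K+2$. Write $H$ for Shannon entropy. Gibbs' inequality with the weights $2^{-i-1}$ gives $H(J)\le(1+\mathrm EJ)\log2$. Therefore
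$$H(Z)=H(J)+H(Z\mid J)\le(1+\mathrm EJ)\log2+r\log N+d\,(\mathrm EJ)\log4=r\log N+O_d(1).$$
Jensen's inequality on each cell now yields
$$\mathcal I(C)\ge d\log N-H(Z)\ge(d-r)\log N-O_d(1).$$
If $\varepsilon=0$, let $L\to\infty$. Otherwise the largest admissible $L$ gives $N>\varepsilon^{-1/r}/4$, and (a) follows. ∎

*Proof of (b).* For $r=1$, take a patchwork of $N=\lceil1/\varepsilon\rceil$ independence copulas with equal masses along the main diagonal. Its density is at most $N^{d-1}$, and (4) gives $\varepsilon_1(w_C)\le1/N$.

For $r\ge2$, we thicken a linear subspace in general position. Below, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$. Fix unit vectors $\boldsymbol a_1,\dots,\boldsymbol a_d\in\mathbb R^r$, any $r$ of which are linearly independent. Let $A$ be the matrix with these rows, let $V=A\mathbb R^r$, and put $\gamma=\max_{i\ne j}|\boldsymbol a_i^\top\boldsymbol a_j|<1$. For $0<\delta\le(1-\gamma)/2$, let $\boldsymbol X$ be uniform on
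$$\Omega=\{\boldsymbol x\in[-1,1]^d:\operatorname{dist}(\boldsymbol x,V)\le\delta\},$$
and let $C$ be its copula.

*The density.* Clearly $\operatorname{vol}\Omega\lesssim\delta^{d-r}$. Fix $j\in\mathcal D$ and $y\in[-1,1]$. The point $yA\boldsymbol a_j\in V$ has $j$th coordinate $y$, and its other coordinates are at most $\gamma$ in absolute value. The space $V_j=V\cap\{x_j=0\}$ has dimension $r-1$, and its orthogonal complement $V_j'$ within $\{x_j=0\}$ has dimension $d-r$. The slice $\Omega\cap\{x_j=y\}$ contains all points
$$yA\boldsymbol a_j+\boldsymbol v+\boldsymbol v',\qquad \boldsymbol v\in V_j,\ \|\boldsymbol v\|\le(1-\gamma)/2,\quad \boldsymbol v'\in V_j',\ \|\boldsymbol v'\|\le\delta .$$
Its $(d-1)$-dimensional volume is therefore $\gtrsim\delta^{d-r}$. It follows that $\operatorname{vol}\Omega\gtrsim\delta^{d-r}$ and that every marginal density of $\boldsymbol X$ is $\gtrsim1$ on $[-1,1]$. The copula density is the joint density divided by the product of the marginal densities, so it is $\lesssim\delta^{-(d-r)}$.

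*The signs.* Let $T$ consist of the sign vectors of those points of $V$ that have no zero coordinate. For any set $I$ of $r+1$ indices, there is a nontrivial relation $\sum_{j\in I}\lambda_j\boldsymbol a_j=\mathbf 0$. No element of $T$ can then agree in sign with all the nonzero $\lambda_j$. An $(r+1)$-cube, however, shows every sign pattern on a set made of one index from each block. Thus $T$ contains no $(r+1)$-cube.

Let $\boldsymbol X^*$ be an independent copy of $\boldsymbol X$, and write $\boldsymbol X-\boldsymbol X^*=A\boldsymbol z+\boldsymbol g$ with $\|\boldsymbol g\|\le2\delta$. Let $I_0$ consist of $r-1$ indices with the smallest values of $|\boldsymbol a_j^\top\boldsymbol z|$. For $j\notin I_0$, the vectors indexed by $I_0\cup\{j\}$ form a basis, so $|\boldsymbol a_j^\top\boldsymbol z|\gtrsim\|\boldsymbol z\|$. Choose $\boldsymbol z'$ with $\|\boldsymbol z'\|\lesssim\delta$ and $\boldsymbol a_j^\top\boldsymbol z'=g_j$ for all $j\in I_0$.

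The vectors $\boldsymbol X-\boldsymbol X^*$ and $A(\boldsymbol z+\boldsymbol z')$ coincide on $I_0$. If $\|\boldsymbol z\|$ exceeds a sufficiently large constant times $\delta$, both have the signs of $A\boldsymbol z$ outside $I_0$. In that case $\operatorname{sign}(\boldsymbol X-\boldsymbol X^*)\in T$, apart from the null event of a tie. In the remaining case $\|\boldsymbol X-\boldsymbol X^*\|\lesssim\delta$, and this has probability $\lesssim\delta^d/\operatorname{vol}\Omega\lesssim\delta^r$.

Hence $\varepsilon_r(w_C)\lesssim\delta^r$. Taking $\delta$ to be a small constant times $\varepsilon^{1/r}$ proves (b). The last assertion of the theorem follows from (a), (b) and the inequality $\mathcal I(C)\le\log\|c\|_\infty$. ∎

The constants $K$ and $K'$ inherit the size of the Ramsey numbers in Lemma 2, and we have not tried to optimize them. The characterizations in Theorems 1 and 3 do not depend on their values.

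## References

Brightwell, G. (1992). Random $k$-dimensional orders: width and number of linear extensions. *Order*, 9:333–342.

Bucić, M., Sudakov, B., and Tran, T. (2023). Erdős–Szekeres theorem for multidimensional arrays. *J. Eur. Math. Soc.*, 25. arXiv:1910.13318.

Dietrich, N. P., Fernández Sánchez, J., and Trutschnig, W. (2026). On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results. arXiv:2604.08505.

Durante, F., Fernández Sánchez, J., and Sempi, C. (2013). Multivariate patchwork copulas: a unified approach with applications to partial comonotonicity. *Insurance Math. Econom.*, 53:897–905.

Engel, K., Mitsis, T., Pelekis, C., and Reiher, C. (2020). Projection inequalities for antichains. *Israel J. Math.*, 238:61–90.

Fishburn, P. C. and Graham, R. L. (1993). Lexicographic Ramsey numbers. *J. Combin. Theory Ser. A*, 62:280–298.

Fredricks, G. A., Nelsen, R. B., and Rodríguez-Lallena, J. A. (2005). Copulas with fractal supports. *Insurance Math. Econom.*, 37:42–48.

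Hansen, P. R. (2026). The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.

Haussler, D. and Long, P. M. (1995). A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71:219–240.

Hofert, M. and Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bull.*, 49(3). arXiv:1810.07126.

Klazar, M. and Marcus, A. (2007). Extensions of the linear bound in the Füredi–Hajnal conjecture. *Adv. in Appl. Math.*, 38:258–266.

Marcus, A. and Tardos, G. (2004). Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory Ser. A*, 107:153–160.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

McNeil, A. J., Nešlehová, J. G., and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. *J. Multivariate Anal.*, 191:105033. arXiv:2009.08130.

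Nešlehová, J. G. (2020). Kendall's tau matrices and attainability of concordance signatures. Talk at WU Wien, December 9, based on joint work with A. J. McNeil and A. Smith.

Sukeda, I. and Sei, T. (2023). On the minimum information checkerboard copulas under fixed Kendall's rank correlation. arXiv:2306.01604.

Wang, R. and Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
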